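\documentclass{iopart}
\usepackage{amstext}
\usepackage{amssymb}
\begin{document}

\title{One-sided bounds for the loop expansion around the Bethe-Peierls approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the terms discarded in the Efetov-Parisi-Slanina field theory have a definite sign. We consider homogeneous nearest-neighbour models on even hypercubic tori in dimension $d\ge2$, with positive weights and a positive definite edge matrix. For finitely many states we prove that the wrappings of the lattice change the free energy per site, and that a zero-loop identity for the correlation function survives as an exact inequality. For the zero-field $O(N)$ model, $N\ge2$, we deduce that the exact self-energy is smallest at zero momentum. This sharpens the infrared bound at every temperature. In three dimensions the upper bound on the critical coupling drops from $0.5055$ to $0.482$ for the XY model and from $0.7582$ to $0.735$ for the Heisenberg model.
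\end{abstract}

\noindent{\it Keywords\/}: mean-field approximations, reflection positivity, rigorous results

\pacs{05.50.+q}
\maketitle

A mean-field theory without a small parameter can be defended in two ways. One may compute the corrections to it, or one may prove that their sum has a definite sign. For the Bragg-Williams approximation both ways are classical. The variational principle bounds the free energy, and the infrared bound of Fr\"ohlich, Simon and Spencer (FSS) \cite{fss} bounds the correlation function by the massless Gaussian propagator.

For the Bethe-Peierls (BP) approximation, the first way was opened by Montanari and Rizzo \cite{mr} and by Parisi and Slanina \cite{ps}, who built on a field theory of Efetov \cite{efetov}. In \cite{ps} two things are discarded. The first is the set of diagrams which wrap the lattice several times. They were expected to be harmless in the thermodynamic limit, although Sacksteder \cite{sacksteder} questioned whether the theory reproduces the original model. The wrapped lattices later reappeared as the graph covers of Vontobel \cite{vontobel} and in the $M$-layer construction \cite{mlayer}. The second is the sum of the higher loops, for which there is no small parameter.

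Some signs are known. Ruozzi \cite{ruozzi} proved, on any graph, that wrapping cannot increase the partition function per layer of a ferromagnet with two states. The BP partition function is also a lower bound for certain models on bipartite graphs \cite{crs}. These inequalities leave open whether the wrappings change the free energy per site. For the correlation function, the closest work is that of Qiu \cite{qiu}, who sharpened the FSS bound for the Ising model by writing the edge weight as a cosine and shifting its argument. Han \cite{han} obtained an infrared bound for interactions of Villain type. For the standard XY and Heisenberg models we know of no upper bound on the critical coupling better than that of FSS.

Here we ask whether the discarded terms have a sign in the general model of \cite{ps}, on the hypercubic lattice. Our main assumption is the one which makes Efetov's Gaussian integral converge, namely that the edge matrix is positive definite. We show first that the wrappings are then never harmless for $d\ge2$. Next we turn a zero-loop identity into an exact inequality. Finally we apply it to the $O(N)$ model and bound the transition point.

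The lattice is the torus $(\mathbb{Z}/L\mathbb{Z})^d$ with $d\ge2$, even $L\ge4$ and $V=L^d$ nodes. Its edges are $a=(\underline a,\bar a)=(r,r+e_\alpha)$. As in \cite{ps}, the partition function is
\begin{equation}
Z=\sum_\Phi\prod_a\gamma(\phi_{\underline a},\phi_{\bar a})\prod_r\zeta(\phi_r)\; .
\end{equation}
Until we come to the $O(N)$ model we assume the following. The state space $\mathcal{S}$ is finite, with at least two elements. The node weight $\zeta$ is strictly positive. The matrix $\gamma$ is symmetric and positive definite, with strictly positive entries. The ferromagnetic Ising and Potts models in any uniform field are examples. We define the symmetric matrix $\rho$ by
\begin{equation}
\mathrm{Prob}(\phi_{\underline a}=\phi,\ \phi_{\bar a}=\phi')=\gamma(\phi,\phi')\,\rho(\phi,\phi')\; .
\end{equation}
It describes the rest of the lattice as seen from one edge, and $\mathrm{tr}\,\rho\gamma=1$.

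Let $\psi(\phi)$ be the columns of $\gamma^{1/2}$, so that $\gamma(\phi,\phi')=(\psi(\phi),\psi(\phi'))$ is a scalar product. Our tool is to insert an operator into this product on each edge. The resulting estimate combines the chessboard estimate \cite{fils} with the diamagnetic argument of lattice gauge theory \cite{bfs}, and its proof is the usual one.

\medskip\noindent\textbf{Lemma 1.} {\it Let $K_a$ be real operators of norm at most $1$ and let $\zeta_r$ be positive node weights. Denote by $Z(\zeta_r)$ the partition function with the weight $\zeta_r$ on all nodes. Then}
\begin{equation}
\Big|\sum_\Phi\prod_a\big(\psi(\phi_{\underline a}),K_a\psi(\phi_{\bar a})\big)\prod_r\zeta_r(\phi_r)\Big|\le\prod_rZ(\zeta_r)^{1/V}\; .
\label{eq:chess}
\end{equation}

\noindent{\it Proof.} Rescale the weights so that every $Z(\zeta_r)=1$. Consider the finitely many ways of assigning to each node one of the given weights, and to each edge the identity, one of the given operators, or a transpose of one. Choose an assignment which maximises the left-hand side.

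Cut the torus into halves by two opposite planes which bisect edges. Summing over the states in each half, with a factor $\psi$ for each cut edge, we obtain two vectors $w_\pm$ in the tensor product over the cut edges. The sum in (\ref{eq:chess}) is $(w_+,Kw_-)$ with $\Vert K\Vert\le1$, so its modulus is at most $\Vert w_+\Vert\,\Vert w_-\Vert$. But $\Vert w_\pm\Vert^2$ is the sum for the assignment in which one half is mirrored onto the other and the cut edges carry the identity. Hence both mirrored assignments are again maximisers.

Call a box uniform if all its nodes carry the same weight and all its edges carry the identity. A single node is uniform. Mirroring in a face of a uniform box doubles one of its sides, or closes it around the torus if that side is at least $L/2$. After finitely many steps the whole torus is uniform, so the maximum equals $1$. \hfill$\square$

\medskip
We also need a strict form of reflection positivity. It rests on the presence of a plaquette, which is why we take $d\ge2$. Let $\gamma_*$ be the smallest eigenvalue of $\gamma$, and let $\gamma_-$ and $\gamma_+$ be its smallest and largest entries. Put $\eta=(\gamma_-/\gamma_+)^{2d}\min\zeta/\sum\zeta$.

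\medskip\noindent\textbf{Lemma 2.} {\it All eigenvalues of $\rho$ are at least $\gamma_*^3\eta^4/\gamma_+^4$.}

\medskip\noindent{\it Proof.} Take the parallel edges $(r,r+e_1)$ and $(r',r'+e_1)$, where $r'=r+e_2$, and cut the torus through them. Let $w(\phi,\chi)$ be the vector of the half containing $r$ and $r'$, with $\phi_r=\phi$ and $\phi_{r'}=\chi$ fixed, without factors $\psi$ for these two edges, and divided by $Z^{1/2}$. For a unit vector $f\in\mathbb{R}^{\mathcal S}$ put $w_f(\chi)=\sum_\phi f(\phi)w(\phi,\chi)$. Then
\begin{eqnarray}
(f,\rho f)&=&\sum_{\chi\chi'}\gamma(\chi,\chi')\big(w_f(\chi),w_f(\chi')\big)
\label{eq:rhopos}\\
&\ge&\gamma_*\sum_\chi\Vert w_f(\chi)\Vert^2\ge\gamma_*\Big\Vert\sum_\chi f(\chi)w_f(\chi)\Big\Vert^2\; .
\nonumber
\end{eqnarray}
Let $Z''$ and $\langle\;\rangle''$ refer to the lattice with the two edges removed. We project the last vector onto $\sum_{\phi\chi}w(\phi,\chi)$, whose squared norm is $Z''/Z\ge\gamma_+^{-2}$. This gives
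\begin{equation}
(f,\rho f)\ge\gamma_*\,\frac{Z''}{Z}\,\big(\langle f(\phi_r)f(\phi_{r'})\rangle''\big)^2\; .
\end{equation}

The lattice without the two edges is still symmetric under the reflection which exchanges $r$ and $r'$. Cutting along this mirror, we see that the joint law of $\phi_r,\phi_{r'}$ has the form $\gamma(\phi,\chi)(z(\phi),z(\chi))$ for some vectors $z(\phi)$. Therefore $\langle f(\phi_r)f(\phi_{r'})\rangle''\ge\gamma_*\min_\phi\Vert z(\phi)\Vert^2$. Every state of a node has probability at least $\eta$, conditionally on all other nodes. Hence $\gamma_+\Vert z(\phi)\Vert^2\ge\eta^2$, and the claim follows. \hfill$\square$

\medskip
We turn to the wrappings. In Efetov's partition function $\mathcal{Z}=\langle\mathrm{e}^{-\mathcal{L}_1}\rangle_0$ of \cite{ps}, a term survives the Gaussian average only if all nodes occur the same number $m$ of times. Each node then carries $1/m!$, and Wick's theorem gives a sum over $m!$ permutations on each edge. As a formal series,
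\begin{equation}
\mathcal{Z}=1+\sum_{m\ge1}(m!)^{(d-1)V}Z_m\; .
\end{equation}
Here $Z_m$ is the partition function with state space $\mathcal{S}^m$, node weight $\prod_i\zeta(\phi_i)$ and edge matrix
\begin{equation}
\gamma^{[m]}(\phi_1,\dots,\phi_m;\phi'_1,\dots,\phi'_m)=\frac1{m!}\sum_{\pi\in S_m}\prod_{i=1}^m\gamma(\phi_i,\phi'_{\pi(i)})\; .
\end{equation}
Thus $Z_1=Z$, and $Z_m$ is the average partition function of the $m$-fold covers of the lattice. If the wrappings were harmless, $Z_m$ would equal $Z^m\mathrm{e}^{o(V)}$.

\medskip\noindent\textbf{Theorem 1.} {\it Under the assumptions above, for all $m,n\ge1$ there is $c>0$, depending on $m,n,d,\gamma,\zeta$ but not on $L$, such that}
\begin{equation}
Z_{m+n}\le\mathrm{e}^{-cV}Z_mZ_n\; .
\end{equation}

\noindent{\it Proof.} The matrix $\gamma^{[m]}$ depends only on the two multisets of states. So $Z_mZ_n$ is the partition function of a model whose states are pairs of multisets, of sizes $m$ and $n$, with the multiplicities absorbed in the node weight. Its edge matrix $\Gamma_1=\gamma^{[m]}\otimes\gamma^{[n]}$ is the Gram matrix of the vectors
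\begin{equation}
(\Pi_m\otimes\Pi_n)\,\psi(\phi_1)\otimes\dots\otimes\psi(\phi_{m+n})\; ,
\label{eq:gram}
\end{equation}
where $\Pi_m$ is the orthogonal projector onto symmetric tensors. The $\psi(\phi)$ form a basis, so these vectors are linearly independent and $\Gamma_1$ is positive definite.

With the same states and node weight we obtain $Z_{m+n}$ from the edge matrix $\Gamma_0$, which is $\gamma^{[m+n]}$ evaluated on the unions of the multisets. It is the Gram matrix of the projections of (\ref{eq:gram}) by $\Pi_{m+n}$. Hence $\Gamma_0$ and $\Delta=\Gamma_1-\Gamma_0$ are positive semidefinite. Different pairs can have the same union, so $\Gamma_0$ is singular. Consequently $\Delta\ne0$ and $\mathrm{tr}\,\Delta>0$.

For $0<t\le1$ the matrix $\Gamma_t=(1-t)\Gamma_0+t\Gamma_1$ is positive definite with positive entries. If $\rho_t$ belongs to the model with this edge matrix, then
\begin{equation}
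\ln\frac{Z_mZ_n}{Z_{m+n}}=dV\int_0^1\mathrm{tr}(\rho_t\Delta)\,\mathrm{d}t\; .
\end{equation}
By Lemma 2 the integrand is at least $\mathrm{tr}\,\Delta$ times a positive continuous function of $t$ which does not depend on $L$. \hfill$\square$

\medskip
Vontobel \cite{vontobel} proved that $\limsup_mZ_m^{1/m}=Z_{\rm BP}$ on any finite graph, where $-\ln Z_{\rm BP}$ is the global minimum of the Bethe free energy. By Theorem 1 and Fekete's lemma this limit is also the infimum. Comparing $Z_m$ with $Z^m$ and with $Z_{2m}$, we find for each $m\ge2$ a constant $c_m>0$, independent of $L$, such that
\begin{equation}
\mathrm{e}^{c_mV}Z_{\rm BP}\le Z_m^{1/m}\le\mathrm{e}^{-c_mV}Z\; .
\end{equation}
The difference is visible in local quantities too. Multiply $\zeta(\phi_*)$ by $\mathrm{e}^h$ for one state $\phi_*$, and let $M_m(h)$ be the mean fraction of spins in that state in the $m$-fold wrapped model. Since $Z_m/Z^m\to1$ for $h\to\infty$, we get $\int_0^\infty(M_m-M_1)\,\mathrm{d}h\ge c_m$.

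We come now to the correlation function of the original model. For a real function $f$ on $\mathcal{S}$, regarded also as a diagonal matrix, we define
\begin{eqnarray}
\hat C_p(f)=\sum_r\mathrm{e}^{-\mathrm{i}pr}\big(\langle f(\phi_0)f(\phi_r)\rangle-\langle f\rangle^2\big)\; ,\\
B(f)=\mathrm{tr}\,\rho\,b_f\; ,\qquad b_f=\gamma f\gamma^{-1}f\gamma-f\gamma f\; .
\label{eq:B}
\end{eqnarray}
Both are quadratic forms on the functions modulo constants. The form $\hat C_p$ is positive definite, because it is a variance and all configurations have positive probability. We write $E(p)=2\sum_\alpha(1-\cos p_\alpha)$.

The definition (\ref{eq:B}) is suggested by the zero-loop result of \cite{ps}. Let $x>0$ solve the saddle-point equation $x=\gamma(\zeta x^{2d-1})$. Put $\widetilde\gamma=x^{d-1}\zeta^{1/2}\gamma\,\zeta^{1/2}x^{d-1}$ and $v_1=x^d\zeta^{1/2}$. Let $f_\lambda$ be the components of $fv_1/\Vert v_1\Vert$ in an orthonormal eigenbasis of $\widetilde\gamma$, labelled by the eigenvalues $\lambda$. That result reads
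\begin{equation}
\hat C^{(0)}_p(f)=\sum_{\lambda(\ne1)}f_\lambda^2\left[\frac{1-(2d-1)\lambda}{1+\lambda}+\frac{E(p)}{\lambda^{-1}-\lambda}\right]^{-1}\; .
\label{eq:zeroloop}
\end{equation}
At the saddle point $\rho$ is replaced by the rank-one matrix $\zeta x^{2d-1}\otimes\zeta x^{2d-1}/\Vert v_1\Vert^2$, and (\ref{eq:B}) becomes
\begin{equation}
B^{(0)}(f)=\frac{\big(fv_1,(\widetilde\gamma^{-1}-\widetilde\gamma)fv_1\big)}{\Vert v_1\Vert^2}=\sum_{\lambda(\ne1)}f_\lambda^2\,(\lambda^{-1}-\lambda)\; .
\end{equation}
So at zero loops $\hat C_p^{-1}=\hat C_0^{-1}+E(p)B^{-1}$, for every model and every such saddle point. The loops can violate this identity in one direction only.

\medskip\noindent\textbf{Theorem 2.} {\it Under the assumptions above, $B$ is positive definite. For every momentum $p$ of the torus we have, in the sense of symmetric matrices,}
\begin{equation}
\hat C_p^{-1}\ge\hat C_0^{-1}+E(p)\,B^{-1}\; .
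\label{eq:main}
\end{equation}

\noindent{\it Proof.} The matrix $A=\gamma^{-1/2}(f\gamma-\gamma f)\gamma^{-1/2}$ is antisymmetric, so $\mathrm{e}^{\theta A}$ has norm $1$. Write $\nabla f=f(\phi)-f(\phi')$. Multiplying out, we find
\begin{eqnarray}
(\psi(\phi),A\psi(\phi'))=\nabla f\;\gamma(\phi,\phi')\; ,\nonumber\\
(\psi(\phi),A^2\psi(\phi'))=(\nabla f)^2\gamma(\phi,\phi')-b_f(\phi,\phi')\; .
\label{eq:kernels}
\end{eqnarray}
Inserting $\mathrm{e}^{\theta A}$ therefore multiplies the weight of an edge by
\[
\exp\left[\theta\,\nabla f-\frac{\theta^2}{2}\frac{b_f(\phi,\phi')}{\gamma(\phi,\phi')}+O(\theta^3)\right]\; .
\]

Take a second function $g$ and real numbers $\theta_a$, $h_r$. We apply Lemma 1 with $K_a=\mathrm{e}^{t\theta_aA}$ and $\zeta_r=\zeta\mathrm{e}^{th_rg}$, and expand the logarithms of both sides in $t$. They agree at $t=0$, and both first derivatives equal $\langle g\rangle\sum_rh_r$. The second derivatives give
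\begin{equation}
\mathrm{Var}\,Y\le B(f)\sum_a\theta_a^2+\hat C_0(g)\sum_rh_r^2\; ,
\label{eq:var}
\end{equation}
where $Y=\sum_a\theta_a\big(f(\phi_{\underline a})-f(\phi_{\bar a})\big)+\sum_rh_r\,g(\phi_r)$.

For $p\ne0$ choose $h_r=\cos pr$ and $\theta_a=(h_{\underline a}-h_{\bar a})/E(p)$. Summation by parts gives $Y=\sum_rh_r\,(f+g)(\phi_r)$ and $\sum_a\theta_a^2=\sum_rh_r^2/E(p)$. Thus
\begin{equation}
\hat C_p(f+g)\le\frac{B(f)}{E(p)}+\hat C_0(g)\; .
\label{eq:split}
\end{equation}
The case $g=0$ shows that $B$ is positive definite. At fixed $f+g$, the minimum of the right-hand side is the quadratic form $(\hat C_0^{-1}+E(p)B^{-1})^{-1}$. Inversion gives (\ref{eq:main}). \hfill$\square$

\medskip
For Ising spins one finds $B(\sigma)=2\coth2J-2\langle\sigma_0\sigma_{e_1}\rangle$. At zero field and $g=0$, (\ref{eq:split}) is then the bound of Qiu \cite{qiu} (Proposition 6.1 there), and $\mathrm{e}^{\theta A}$ is the plane rotation which shifts the cosine.

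As our special case we take continuous spins. In the $O(N)$ model, $N\ge2$, the state is a unit vector $s\in\mathbb{R}^N$, sums become normalised integrals over the sphere, $\zeta=1$ and $\gamma=\mathrm{e}^{Js\cdot s'}$ with $J>0$. On the spherical harmonics of degree $n$, a space of dimension $D_n$, the operator $\gamma$ has an eigenvalue $\gamma_n$ proportional to the Bessel function $I_{n+N/2-1}(J)$. We put
\begin{equation}
\lambda_n=\frac{\gamma_{n+1}}{\gamma_n}\; ,\qquad\lambda=\lambda_0=\frac{I_{N/2}(J)}{I_{N/2-1}(J)}\; .
\end{equation}
We shall use the standard facts \cite{amos} that $\lambda_n$ increases with $J$ and that
\begin{equation}
0<\lambda_{n+1}<\lambda_n<1\; ,\qquad\lambda_n^{-1}=\frac{2n+N}{J}+\lambda_{n+1}\; .
\label{eq:rec}
\end{equation}

Let $\hat C(p)$ be the Fourier transform of $\langle s_0\cdot s_r\rangle$. At the rotation-invariant saddle point only the eigenvalue $\lambda$ contributes to (\ref{eq:zeroloop}), so $\hat C^{(0)}(p)^{-1}$ is the square bracket in that formula. The exact self-energy is $\Sigma(p)=\hat C(p)^{-1}-\hat C^{(0)}(p)^{-1}$.

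\medskip\noindent\textbf{Theorem 3.} {\it For the zero-field $O(N)$ model on the even torus, with any $N\ge2$, $d\ge2$ and $J>0$, we have $\Sigma(p)\ge\Sigma(0)$. Equivalently,}
\begin{equation}
\hat C(p)^{-1}\ge\hat C(0)^{-1}+\frac{E(p)}{\lambda^{-1}-\lambda}\; .
\label{eq:on}
\end{equation}

\noindent{\it Proof.} Lemma 1 and the identity in (\ref{eq:rhopos}) hold unchanged with $\psi(s)$ in the space of square-integrable functions on the sphere. In particular $\rho$ is positive semidefinite.

For $f$ proportional to a component $s^i$ the operator $A$ is unbounded. We replace it by its compression to the harmonics of degree at most $k$, which is antisymmetric and of finite rank. The first-order edge terms still have zero mean, because $\rho$ is symmetric. As $k\to\infty$ the two kernels of the compression converge uniformly to those in (\ref{eq:kernels}). Indeed, $s^i$ changes the degree by one, $\lambda_n^{-1}$ and $D_n$ grow at most polynomially, and $\gamma_n$ decays faster than any power. Since $\gamma(s,s')\ge\mathrm{e}^{-J}$, we obtain (\ref{eq:var}) and (\ref{eq:split}) in the limit. We take $f=\tau s^i$ and $g=(1-\tau)s^i$, sum over $i$ and optimise over $\tau$. The result is
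\begin{equation}
\hat C(p)^{-1}\ge\hat C(0)^{-1}+\frac{E(p)}{\mathcal{B}}\; ,\qquad\mathcal{B}=\sum_iB(s^i)\; .
\label{eq:onB}
\end{equation}

It remains to show that $\mathcal{B}\le\lambda^{-1}-\lambda$. Let $T$ be an invariant operator with eigenvalues $T_n$. By the recurrence for Gegenbauer polynomials, $\sum_is^iTs^i$ has eigenvalues $(1-q_n)T_{n+1}+q_nT_{n-1}$, where $q_0=0$ and $q_n=n/(2n+N-2)$ for $n\ge1$. Hence $\sum_ib_{s^i}$ has eigenvalues $\gamma_n\beta_n$, with
\begin{equation}
\beta_n=(1-q_n)\,\omega_n-q_n\,\omega_{n-1}\; ,\qquad\omega_n=\lambda_n^{-1}-\lambda_n\; .
\label{eq:beta}
\end{equation}
Let $P_n$ be $\gamma_n$ times the trace of $\rho$ on the harmonics of degree $n$. Then
\begin{equation}
\mathcal{B}=\sum_nP_n\beta_n\; ,\qquad P_n\ge0\; ,\qquad\sum_nP_n=1\; .
\end{equation}
The zero-loop value is $\beta_0=\lambda^{-1}-\lambda$, so it suffices to prove $\beta_n<\beta_0$ for $n\ge1$.

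We claim that $y_n=\omega_n/(2n+N-1)$ decreases with $n$. We use a Riccati argument of the kind known from Tur\'an-type inequalities \cite{segura}. Fix $n\ge1$ and put $\mu=n+N/2-1\ge1$ and $X=JI_\mu'(J)/I_\mu(J)>\mu$. Then $\lambda_n=(X-\mu)/J$ and $\lambda_{n-1}^{-1}=(X+\mu)/J$, whence
\begin{eqnarray}
(2\mu+1)\,\omega_{n-1}-(2\mu-1)\,\omega_n=\frac{2\mu F}{J(X^2-\mu^2)}\; ,\\
F=(X^2-\mu^2)(2X+1)-J^2(2X-1)\; .\nonumber
\end{eqnarray}
The claim is that $F>0$. This holds for small $J$, where $F=J^2/(\mu+1)+O(J^4)$. Bessel's equation reads $JX'=J^2+\mu^2-X^2$. At a zero of $F$ it gives
\begin{equation}
X'=\frac{2J}{2X+1}\; ,\qquad F'=2J\big(1-X'^2\big)\; .
\end{equation}
At such a point $J^2=(X^2-\mu^2)(2X+1)/(2X-1)<(X+\frac12)^2$, because $\mu>\frac12$. So $0<X'<1$ and $F'>0$, which is impossible at the first zero. The claim is proved.

Since $(1-q_n)(2\mu+1)-q_n(2\mu-1)=N-1$, we conclude from (\ref{eq:beta}) that $\beta_n<(N-1)y_n<(N-1)y_0=\beta_0$. \hfill$\square$

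\medskip
The FSS bound is $E(p)\hat C(p)\le N/J$. By (\ref{eq:rec}) our constant is $\lambda^{-1}-\lambda=N/J-(\lambda_0-\lambda_1)$, which is strictly smaller for all $N$ and $J$.

Let us finally locate the transition for $d\ge3$. We measure long-range order by $M^2=\liminf_{L\to\infty}\hat C(0)/V$, and we denote by $J_c$ the infimum of those $J_0$ for which $M^2>0$ at all $J>J_0$. The sum rule $V^{-1}\sum_p\hat C(p)=1$ and (\ref{eq:on}) give
\begin{equation}
M^2\ge1-(\lambda^{-1}-\lambda)\,W_d\; ,\qquad W_d=\int_{-\pi}^\pi\frac{\mathrm{d}^dp}{(2\pi)^d}\,\frac1{E(p)}\; .
\label{eq:lro}
\end{equation}
For large $J$ the right-hand side is $1-(N-1)W_d/J+O(J^{-2})$. It thus has the coefficient $N-1$ of spin-wave theory, where the FSS bound has $N$.

In three dimensions $W_3=0.252731\ldots$, so there is order whenever $\lambda>0.23838$, whatever the value of $N$. The BP transition is at $\lambda=0.2$. This already gives $J_c<0.491$ for $N=2$ and $J_c<0.741$ for $N=3$. We can do better by keeping the exact $\mathcal{B}$ of (\ref{eq:onB}).

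\medskip\noindent\textbf{Theorem 4.} {\it On the simple cubic lattice, $J_c\le0.482$ for the XY model and $J_c\le0.735$ for the Heisenberg model.}

\medskip\noindent{\it Proof.} It is enough to bound $\mathcal{B}$, uniformly in $L$, by a number smaller than $1/W_3=3.9567\ldots$ on the intervals $[J_1,J_2]$ below. The table also fixes a constant $\kappa$ and lists bounds which we derive as we go.
\begin{center}
\begin{tabular}{ccccccc}
\hline
$N$&$J_1$&$J_2$&$\kappa$&$\delta_0<$&$R<$&$\lambda(J_1)>$\\
\hline
2&0.482&0.491&0.96&0.061&0.009&0.23426\\
3&0.735&0.741&0.60&0.075&0.032&0.23660\\
\hline
\end{tabular}
\end{center}

The Gegenbauer recurrence and (\ref{eq:rec}) give the nearest-neighbour correlation as $u=\sum_nP_nu_n$, with $u_n=\lambda_n+n/J$. Averaging $E(p)\hat C(p)\le\mathcal{B}$ over $p$ we obtain
\begin{equation}
6(1-u)\le\mathcal{B}\; .
\label{eq:sum2}
\end{equation}
Put $\delta_n=J(\lambda_n-\lambda_{n+1})>0$. From (\ref{eq:rec}) we have $\lambda_0<J/N$ and $\lambda_1>J/(N+2+J^2/(N+4))$, which gives the tabulated bound on $\delta_0$. We also have $J\omega_n=2n+N-\delta_n$, and therefore, for $n\ge1$,
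\begin{eqnarray}
J(\beta_n-\beta_0)\le-2q_n+\delta_0+q_n\delta_{n-1}\; ,\nonumber\\
J(u_n-u_0)=n-\delta_0-\dots-\delta_{n-1}\; .\nonumber
\end{eqnarray}
It follows that
\begin{equation}
\beta_n+\kappa u_n\le\beta_0+\kappa u_0+\kappa(n-1)/J\; .
\label{eq:line}
\end{equation}
For $n=1$ this uses $\kappa+(1+1/N-\kappa)\delta_0<2/N$. For $n\ge2$ it uses $q_n\le\frac12<\kappa$ and $\kappa+(1-\kappa)\delta_0<4/(N+2)\le2q_n$. Averaging with the weights $P_n$ and inserting (\ref{eq:sum2}), we get
\begin{equation}
\Big(1-\frac\kappa6\Big)\mathcal{B}\le\lambda^{-1}-(1-\kappa)\lambda-\kappa+\frac{\kappa R}{J}\; ,\qquad R=\sum_{n\ge2}(n-1)P_n\; .
\label{eq:final}
\end{equation}

To bound $R$, let $k_n(J)=\gamma_n/\gamma_0$, and let $G_n$ be the Gegenbauer polynomial with $G_n(1)=1$. Then $P_n=P_0D_nk_n(J)\langle G_n(s\cdot s')\rangle'$, where the prime on the average means that the edge between $s$ and $s'$ is removed. Given all other spins, $s$ and $s'$ are then independent, in fields $h$ and $h'$ of modulus at most $5J$. By the Funk-Hecke formula the conditional mean of $G_n(s\cdot s')$ is at most $k_n(|h|)k_n(|h'|)$. The functions $k_n$ are increasing, so
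\begin{equation}
P_n\le D_n\,k_n(J_2)\,k_n(5J_2)^2\; .
\end{equation}
The values needed are as follows.
\begin{center}
\begin{tabular}{cccccc}
\hline
$N$&$D_n$&$k_2(J_2)<$&$k_3(J_2)<$&$k_2(5J_2)<$&$k_3(5J_2)<$\\
\hline
2&$2$&0.0290&0.0024&0.381&0.140\\
3&$2n+1$&0.0348&0.0037&0.408&0.181\\
\hline
\end{tabular}
\end{center}
Since $\lambda_n<\min(1,J/(2n+N))$, the resulting bounds on $(n-1)P_n$ fall by a factor of at least $6$ at each step from $n=3$ on. Summing them gives the bound on $R$ in the first table.

With $R$ replaced by that bound, the right-hand side of (\ref{eq:final}) decreases with $J$. Its value at $J_1$ gives $\mathcal{B}<3.950$ for $N=2$ and $\mathcal{B}<3.954$ for $N=3$. \hfill$\square$

\medskip
The FSS bound $J_c\le NW_3$ gives $0.5055$ and $0.7582$, while simulations \cite{deng} give $0.4542$ and $0.6930$. Theorem 4 thus removes about 45\% of the gap for the XY model and about 35\% for the Heisenberg model.

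In summary, on even hypercubic tori the positivity of Efetov's quadratic action fixes the sign of the effect of the wrappings and of the error in the zero-loop identity. For the $O(N)$ model it also fixes the sign of $\Sigma(p)-\Sigma(0)$. We have not determined the sign of $\Sigma(0)$ itself. Theorem 1 shows that $Z_m^{1/m}$ decreases when $m$ is replaced by a multiple, but we do not know whether it decreases at every step. All our proofs use the mirror symmetries of the lattice, so a general graph would call for a different argument.

\end{document}
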